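# Implicit Trajectory Planning Without Feedback Linearizability: Sharp Input Thresholds for Generic Systems with Two or More Internal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Simpson-Porco and Mallada showed that feedback can turn a feedback linearizable system into an algorithm that follows the minimizer of a time-varying objective. We determine when this is possible for almost every nonlinear system. We consider smooth control-affine systems on Euclidean space with $m$ outputs and $m+s$ inputs, whose state consists of $r$ outputs and output derivatives and at least two internal variables. Objectives are strongly convex, with derivatives bounded in time. Almost every such system can causally track the minimizer of every objective, from every initial state and with bounded state and input, if and only if $s\ge2$. The response can also be made continuous in the objective for almost every system if and only if $s\ge\max\{2,r\}$. Our controllers use no preview and, after an arbitrarily short initial interval, impose exactly linear dynamics on the gradient. Below each threshold, the corresponding property fails on an open set of systems.

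## I. Introduction

An autonomous system usually plans a trajectory first and tracks it afterwards. Planning keeps the system away from singular configurations and keeps its internal variables bounded. It also requires a forecast of the task, and must be repeated when the task changes. It is therefore important to know when feedback alone can replace it.

Implicit trajectory planning [1] gives one answer. The task is a time-varying strongly convex objective, and the controller makes its gradient obey a stable linear differential equation. The method covers feedback linearizable systems [1] and flat systems [2], away from their singularities. In those systems the output determines the whole state, so nothing is left to go wrong once the output behaves well. Systems that are not feedback linearizable are left open in [1]. They present two difficulties: the internal dynamics may be unstable, and the decoupling matrix may lose rank.

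We show that, for generic systems, both difficulties are governed by the number $s$ of inputs in excess of the number of outputs. More precisely, consider smooth control-affine systems on $\mathbb R^{r+d}$ whose state consists of $r$ outputs and output derivatives and $d\ge2$ internal variables. For strongly convex objectives with derivatives bounded in time, we prove the following.

- If $s\ge\max\{2,r\}$, then after an arbitrarily short wait, a smooth dynamic feedback turns almost every system into the optimization algorithm of [1]. This holds from every initial state, and the state and input stay bounded.
- If $2\le s<r$, a switching feedback achieves the same, still without preview. On an open set of systems, no causal controller that depends continuously on the objective succeeds.
- If $s\le1$, there is an open set of systems for which no controller succeeds, even with full preview.

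Our work is related to several lines of research. Prediction-correction methods [3] supply the gradient dynamics used in [1]. Stability of the zero dynamics is necessary for tracking under suitable hypotheses [4]. The standard ways around this use preview [5] or a model of the time variation [6]. Tracking through decoupling singularities is studied in [7]–[9]; the recent method [9] assumes stable internal dynamics and allows excursions of the error. For linear systems, one spare input generically removes all zeros [10]. Our theorem is a global nonlinear counterpart of that fact, with different thresholds.

Several of our tools have known origins. Lie brackets of redundant motions were used in robotics in [11], [12]. Our oscillating change of coordinates is a transverse function in the sense of Morin and Samson, who constructed such functions locally and on Lie groups [13], [14]. We prove the global, output-preserving version needed here. Generic bracket generation by two vector fields goes back to Lobry [15], and topological obstructions to inverse kinematics and motion planning appear in [16], [17]. To our knowledge, the global generic tracking theorem and its two sharp thresholds are new.

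Section II describes the systems and the meaning of "almost every." Section III states the problem and gives two examples. Section IV constructs the controllers, and Section V shows that the thresholds are sharp. The longer proofs are in the Appendix.

*Notation.* Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathcal B(\xi,\delta)$ for an open ball, $\mathbb T^l$ for the $l$-torus and $e_i$ for a standard basis vector. If $M$ has full row rank, $M^+=M^T(MM^T)^{-1}$. The Lie bracket is $[X,Y]=\mathrm{ad}_XY=DY\,X-DX\,Y$. The constant $C$ may change from line to line.

## II. Preliminaries

### A. Systems with Internal Dynamics

Fix positive integers $r_1,\dots,r_m$ with sum $r$. For an output $y\in\mathbb R^m$, let $\xi\in\mathbb R^r$ collect the derivatives $y_i^{(j)}$, $0\le j<r_i$. The state is $x=(\xi,\eta)\in\mathbb R^n$, where $\eta\in\mathbb R^d$ and $n=r+d$. The input is $u\in\mathbb R^p$, and $s=p-m$. The dynamics are

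$$
\dot\xi=A\xi+E\big(a(x)+R(x)u\big),\qquad \dot\eta=b(x)+B(x)u. \tag{1}
$$

Here $(A,E)$ is the Brunovsky pair with indices $r_i$. Thus $v=a+Ru$ has entries $y_i^{(r_i)}$, and $\omega=E^T\xi$ satisfies $\dot\omega=v$.

A *system* is any smooth quadruple $S=(a,R,b,B)$ on $\mathbb R^n$. No rank, growth or stability condition is imposed. If all $r_i=1$, then (1) is the general control-affine system whose outputs are $m$ of its coordinates. In global linearizing coordinates, the setting of [1] is $d=s=0$ with $R$ invertible. **Throughout, we assume $d\ge2$.**

### B. Generic Properties

We use a form of prevalence [18].

**Definition 1 (Almost Every System).** A property holds for *almost every system* if, for every system $S_0$ and every smooth weight $\varrho>0$, it holds for $S_0+\varrho P$ for Lebesgue-almost every polynomial quadruple $P$ of degree at most $2n$.

In particular, such a property holds for almost every polynomial system of that degree. For negative results we use *balls* $\{S:\|S-S_0\|_*<\epsilon\}$, where

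$$
\|S\|_*=\sup_x\,(1+|x|)^2\big(|S(x)|+|DS(x)|\big).
$$

A ball is open in the Whitney $C^1$ topology and contains $S_0+e^{-|x|^2}P$ for all small $P$. Hence a property that fails throughout a ball does not hold for almost every system.

**Lemma 1 (Dimension Count).** Let $M$ be a manifold, $\mathcal O\subset M\times\mathbb R^h$ an open set, and $F(z,P)$ a smooth map from $\mathcal O$ to a Euclidean space with $\partial F/\partial P$ everywhere onto. Let $\mathcal Z$ be a finite union of submanifolds of codimension greater than $\dim M$. Then $F(\cdot,P)$ misses $\mathcal Z$ for almost every $P$.

*Proof:* The set $F^{-1}(\mathcal Z)$ is a finite union of submanifolds of dimension less than $h$. Its projection to $\mathbb R^h$ is therefore null. ∎

We also use two standard facts. The $i\times j$ matrices of rank $\rho$ form a submanifold of codimension $(i-\rho)(j-\rho)$. Polynomials of degree at most $2n$ can take arbitrary values at $n$ distinct points, or have an arbitrary $2n$-jet at one point.

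## III. Problem Statement

The target trajectory is $y^*(t)=\arg\min_y f_0(y,t)$.

**Assumption 1 (Objective Function).** The function $f_0$ is smooth, and $\nabla_{yy}f_0\succeq m_fI$ for some $m_f>0$. The gradient $\nabla_yf_0$ and each of its partial derivatives are bounded on $K\times[0,\infty)$ for every compact $K\subset\mathbb R^m$.

We call such objectives *admissible*. The boundedness condition is added to the assumptions of [1] because we require bounded signals. The controller knows none of the bounds.

A *controller at $x_0$* assigns to each admissible objective a locally bounded measurable input whose trajectory from $x_0$ exists for all $t\ge0$. It is *causal* if objectives that agree up to a time $T$ receive inputs that agree almost everywhere up to $T$. It is *continuous* if, for every smooth finite-dimensional family $f_0(y,t;\mu)$ of admissible objectives and every $t$, the state $x(t)$ is continuous in $\mu$. These definitions allow arbitrary memory and arbitrary dependence on $x_0$.

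**Problem 1 (Bounded Tracking).** Find a causal controller such that, for every admissible objective, $x$ and $u$ are bounded and $y(t)-y^*(t)\to0$.

A system is *solvable* if Problem 1 has a solution at every $x_0$. It is *continuously solvable* if these solutions can be chosen continuous.

For the integrator chains $\dot\xi=A\xi+Ev$ alone, [1] gives a solution. Put $k=\max_i r_i$ and lengthen each chain to $k$ integrators, with the added states initially zero. The gradient $g(t)=\nabla_yf_0(y(t),t)$ satisfies

$$
g^{(j)}=\nabla_{yy}f_0\;y^{(j)}+Q_j,\qquad j\ge1, \tag{2}
$$

where $Q_j$ is a polynomial in $\dot y,\dots,y^{(j-1)}$ and in partial derivatives of $\nabla_yf_0$ at $(y,t)$. Given $\alpha>0$, one can therefore choose $y^{(k)}$ so that

$$
\Big(\frac{d}{dt}+2\alpha\Big)^k g=0. \tag{3}
$$

Denote the resulting smooth dynamic feedback by $v=v_{\rm imp}$.

**Lemma 2 (Implicit Planning for Integrator Chains, after [1]).** Under Assumption 1 and $v=v_{\rm imp}$, solutions exist for all future times, $\xi$ and $v$ are bounded, and $|y-y^*|\le Ce^{-\alpha t}$.

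*Proof:* Strong convexity gives $|y-y^*|\le|g|/m_f$ and $|y^*|\le|\nabla_yf_0(0,t)|/m_f$. By (3), the stated estimate holds and $y$ is bounded on the maximal interval of existence. Induction in (2) bounds $\dot y,\dots,y^{(k)}$, so that interval is unbounded. ∎

It remains to realize $v_{\rm imp}$ in (1) while keeping $\eta$ and $u$ bounded. Two examples show why the number of spare inputs matters.

### A. Example #1: Two Spare Inputs

Consider

$$
\dot y=u_1,\quad \dot\eta_1=u_2,\quad \dot\eta_2=u_3,\quad \dot\eta_3=\eta_3+y+\eta_1u_3-\eta_2u_2 .
$$

The linearization at the origin has an unstable zero. However, on the circle $(\eta_1,\eta_2)=\epsilon(\cos\theta,\sin\theta)$ we have $\dot\eta_3=\eta_3+y+\epsilon^2\dot\theta$. The phase velocity acts as a new input, and $\dot\theta=-(2\eta_3+y)/\epsilon^2$ gives $\dot\eta_3=-\eta_3$. The first input remains free for $u_1=v_{\rm imp}$.

### B. Example #2: One Spare Input

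Now consider

$$
\dot y=u_1,\quad \dot\eta_1=u_2,\quad \dot\eta_2=\eta_2+y+\tanh\eta_1. \tag{4}
$$

Every constant output is attained at an equilibrium. The linearization at every equilibrium is controllable and has no zeros.

With preview, every admissible objective can be tracked. Set $u_2=0$ and steer the controllable affine subsystem $(y,\eta_2)$ onto the bounded trajectory

$$
y=y^*,\qquad \eta_2(t)=-\tanh\eta_1-\int_0^\infty e^{-\tau}y^*(t+\tau)\,d\tau .
$$

Nevertheless, Theorem 7 shows that no causal controller solves Problem 1 for (4), or for any system in a ball around it.

## IV. Implicit Trajectory Planning with Spare Inputs

Where $R$ has rank $m$, let $\Pi=I-R^+R$ and let $N_1,\dots,N_p$ be the columns of $B\Pi$. These are the internal velocities that the inputs can produce without changing $v$. We regard them as *vertical* vector fields on $\mathbb R^n$, meaning that their $\xi$-components vanish.

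**Assumption 2 (Regular Region).** There is an open set $\Omega\subset\mathbb R^n$ such that:

(a) $R$ has rank $m$ on $\Omega$;

(b) for some $L$, the brackets $[N_{i_1},[\dots,N_{i_j}]]$ of length $1\le j\le L$ span $\mathbb R^d$ at every point of $\Omega$;

(c) every slice $\Omega_\xi=\{\eta:(\xi,\eta)\in\Omega\}$, $\xi\in\mathbb R^r$, is nonempty and connected.

We first design the controller under this assumption. We then show that almost every system with $s\ge2$ satisfies it.

### A. Linearization Modulo a Torus

The mechanism of Example #1 extends to all of $\Omega$.

**Theorem 3 (Linearization Modulo a Torus).** Let Assumption 2(a),(b) hold, and let $\epsilon>0$. There are an integer $l$ and a smooth map $\psi:\Omega\times\mathbb T^l\to\mathbb R^d$ with the following properties:

1. $|\psi(x,\theta)-\eta|\le\epsilon$ everywhere;
2. $(x,\theta)\mapsto(\xi,\psi(x,\theta),\theta)$ is a diffeomorphism of $\Omega\times\mathbb T^l$;
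3. $J=[\,\partial_\eta\psi\,B\Pi\;\;\;\partial_\theta\psi\,]$ has rank $d$ everywhere.

Consequently, with $\zeta=\psi(x,\theta)$, the smooth dynamic feedback

$$
\begin{aligned}
u&=R^+(v-a)+\Pi\nu,\\
\begin{bmatrix}\nu\\ \dot\theta\end{bmatrix}&=J^+\Big[w-\partial_\xi\psi\,(A\xi+Ev)-\partial_\eta\psi\,\big(b+BR^+(v-a)\big)\Big]
\end{aligned} \tag{5}
$$

gives

$$
\dot\xi=A\xi+Ev,\qquad \dot\zeta=w,\qquad(\xi,\zeta)\in\Omega. \tag{6}
$$

*Proof:* See Appendix A.

The only dynamics not displayed in (6) evolve on a torus, where they cannot diverge.

### B. The Control Law

We set $v=v_{\rm imp}$ and use $w$ to keep $(\xi,\zeta)$ in $\Omega$. The controller holds $\zeta$ at a constant value, called a *posture*, and changes posture before $\xi$ makes it unusable.

The open sets $D_c=\{\xi:(\xi,c)\in\Omega\}$ cover $\mathbb R^r$. Choose a locally finite open cover $\{O_j\}$ of $\mathbb R^r$ and postures $c_j$ with $\overline{O_j}\subset D_{c_j}$. If finitely many sets $D_c$ already cover, only their postures are needed.

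A *transfer* from $(\bar\xi,c)\in\Omega$ consists of an index $j$, a radius $\delta\in(0,1]$ and a smooth path $\gamma:\mathbb R\to\mathbb R^d$. The path equals $c$ on $(-\infty,0]$ and $c_j$ on $[1,\infty)$, and we require

$$
\overline{\mathcal B}(\bar\xi,2\delta)\subset O_j,\qquad \overline{\mathcal B}(\bar\xi,2\delta)\times\gamma(\mathbb R)\subset\Omega. \tag{7}
$$

Every point of $\Omega$ has a transfer. Choose $O_j\ni\bar\xi$, join $c$ to $c_j$ in the connected open set $\Omega_{\bar\xi}$, and take $\delta$ small.

For each $i$, fix a list of transfers from points of $\partial O_i\times\{c_i\}$ whose balls $\mathcal B(\bar\xi,\delta)$ form a locally finite cover of $\partial O_i$. Such a list is obtained by taking a finite subcover of each compact set $\partial O_i\cap\{h\le|\xi|\le h+1\}$, $h=0,1,\dots$. These choices depend only on the system.

The controller starts with $\theta=0$, $\lambda=0$ and a transfer from the initial value of $(\xi,\zeta)$. It applies (5) with

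$$
v=v_{\rm imp},\qquad \dot\lambda=\frac{\sqrt{1+|A\xi+Ev|^2}}{\delta},\qquad w=\gamma'(\lambda)\dot\lambda-\big(\zeta-\gamma(\lambda)\big). \tag{8}
$$

When $\xi$ reaches $\partial O_j$, where $j$ is the current index, the controller switches. It selects the first transfer in the list of $j$ whose ball contains $\xi$, and resets $\lambda$ to zero.

The clock $\lambda$ speeds up with $\xi$. Each transfer is therefore completed before $\xi$ has moved by $\delta$, however the objective evolves. This is what removes the need for preview.

**Theorem 4 (Control Law on a Regular Region).** Let Assumptions 1 and 2 hold, and let $x_0\in\Omega$. Under the causal law (5), (8):

1. the state stays in a compact subset of $\Omega$ and the input is bounded;
2. the times between switches are bounded away from zero;
3. the gradient obeys (3), and $|y-y^*|\le Ce^{-\alpha t}$.

If $D_c=\mathbb R^r$ for some $c$, the controller can be chosen without switches, and it is then continuous.

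*Proof:* See Appendix B.

The set $\Omega$ need not be convex. It may exclude obstacles as well as singularities, provided that Assumption 2 still holds.

### C. Generic Systems

Define

$$
G=\begin{bmatrix}R\\B\end{bmatrix},\qquad \Omega=\{x:\operatorname{rank}R(x)=m,\ \operatorname{rank}G(x)>m\}. \tag{9}
$$

The complement of $\Omega$ cannot in general be removed by a small perturbation. Moreover, the objective can lead $\xi$ anywhere, so we need information about every slice of $\Omega$.

**Theorem 5 (Control Law for Almost Every System).** Let $d\ge2$ and $s\ge2$. Put $q=\lfloor r/(s+1)\rfloor+1$ and fix distinct $c_1,\dots,c_q\in\mathbb R^d$. For almost every system:

1. the set (9) satisfies Assumption 2;
2. the sets $D_{c_1},\dots,D_{c_q}$ cover $\mathbb R^r$;
3. from every initial state, $u=0$ gives $x(t)\in\Omega$ for all sufficiently small $t>0$.

Hence, from every initial state, an arbitrarily short wait followed by (5), (8) solves Problem 1, with any prescribed exponential rate and at most $q$ postures. If also $s\ge r$, then $q=1$ and the controller can be chosen continuous.

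*Proof:* See Appendix C.

The same argument applies to a fixed square plant, however unstable its zero dynamics.

**Corollary 6 (Two Additional Actuators).** Let $d\ge2$ and $p=m$, and let $R(x)$ be invertible everywhere. Append to $G$ two columns $\varrho P$, where $\varrho>0$ is smooth and $P$ is polynomial of degree at most $2n$. For almost every $P$, the resulting system is solvable.

*Proof:* See Appendix C.

## V. Sharpness of the Thresholds

### A. At Most One Spare Input

**Theorem 7 (Obstruction to Bounded Tracking).** Let $d\ge2$ and $s\le1$.

1. There is a ball of systems for which Problem 1 has no solution at any initial state. When $m=r=s=1$ and $d=2$, it can be centered at (4).
2. There is a ball of systems that have no trajectory with $x,u$ bounded and $y\to0$. For these systems even preview fails, already for $f_0=|y|^2/2$.

*Proof:* See Appendix D.

### B. Fewer than $r$ Spare Inputs

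The second obstruction involves only the output equations. For $0\le s<r$, let $\xi'$ consist of the first $s+1$ coordinates of $\xi$, and define the $m\times p$ matrix

$$
R_0(x)=\begin{bmatrix}I_{m-1}&0\\0&\xi'^{\,T}\end{bmatrix}.
$$

**Theorem 8 (Obstruction to Continuous Controllers).** Let $0\le s<r$, and suppose that $|a|\le1/10$ and $|R-R_0|\le1/10$ everywhere. Then, for all $b$ and $B$, no continuous controller solves Problem 1 at any initial state.

*Proof:* See Appendix E.

Combining these results gives the main theorem.

**Theorem 9 (Sharp Input Thresholds).** Fix $r_1,\dots,r_m$, $p$ and $d\ge2$ in (1), and consider objectives satisfying Assumption 1.

1. Almost every system is solvable if and only if $p\ge m+2$.
2. Almost every system is continuously solvable if and only if $p\ge m+\max\{2,r\}$.

*Proof:* Theorem 5 gives both sufficiency statements. If $s\le1$, solvability fails on a ball by Theorem 7. If $0\le s<r$, continuous solvability fails on a ball by Theorem 8. ∎

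When all $r_i=1$, the thresholds are $m+2$ and $\max\{m+2,2m\}$ inputs. For a position in $\mathbb R^3$ controlled through its acceleration, they are five and nine.

## VI. Conclusion

For generic systems (1) with at least two internal states, implicit planning does not need feedback linearizability. Two spare inputs suffice to reproduce the optimization dynamics of [1] with bounded signals and without preview. The remaining discrete decisions can generically be eliminated exactly when there are also at least $r$ spare inputs.

The controllers use the exact model and the full state. Their inputs may be large and oscillatory, and we have not treated prescribed actuator limits. Structured families of systems may lie in the exceptional set of Theorem 5, so Assumption 2 must be checked directly for them. The cases $d\le1$ are not covered.

## Appendix

### A. Proof of Theorem 3

Call a smooth family $\Psi_\theta$, $\theta\in\mathbb T^l$, of diffeomorphisms of $\Omega$ that preserve $\xi$ a *dither*. It defines the vertical fields

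$$
W_j=(D\Psi_\theta)^{-1}\partial_{\theta_j}\Psi_\theta .
$$

A dither *completes* a finite list of vertical fields if the list and the $W_j$ together span $\mathbb R^d$ at every $(x,\theta)$.

It suffices to find a dither within $\epsilon$ of the identity that completes $N_1,\dots,N_p$. Indeed, let $\psi$ be its $\eta$-component. Then $J=\partial_\eta\psi\,[N_1\cdots N_p\;W_1\cdots W_l]$ has rank $d$, and (6) follows from the chain rule and $R\Pi=0$.

*Step 1: Localization.* Choose a smooth proper function $\pi:\Omega\to[0,\infty)$. The shells $K_j=\pi^{-1}[j-\frac34,j+\frac34]$, $j\ge0$, are compact and locally finite. Shells of equal parity are disjoint.

Let $\beta$ be smooth, supported in $(-\frac34,\frac34)$ and equal to one on $[-\frac23,\frac23]$. For $c\in\{0,1\}$, put $\chi_c=\sum_{j\equiv c\ (\mathrm{mod}\ 2)}\beta(\pi-j)$. Near every point, one of $\chi_0,\chi_1$ is identically one.

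For each $c$, take all brackets $[\chi_cN_{i_1},[\dots,\chi_cN_{i_j}]]$ of length at most $L$, and order the combined list by length. This finite list spans $\mathbb R^d$ everywhere, so the identity dither, with $l=0$, completes it. Each entry of length at least two has the form $[X,Y]$, where $X$ and $Y$ are earlier entries supported in the interiors of the shells of one parity.

*Step 2: Removing one bracket.* Suppose that $\Psi$ completes the current list and that its last entry is such a bracket $[X,Y]$. For a new angle $\varphi$, put

$$
Z=\cos\varphi\,X+\sin\varphi\,Y,\qquad Z'=-\sin\varphi\,X+\cos\varphi\,Y,
$$

so that $[Z,Z']=[X,Y]$.

On each shell $K$ of the relevant parity, let $\Phi_\varphi$ be the flow $e^{\delta Z}$, with a constant $\delta=\delta_K>0$ to be chosen. Elsewhere let $\Phi_\varphi$ be the identity. The support conditions make $\Phi$ a dither.

Consider the dither $\Psi_\theta\circ\Phi_\varphi$. On $K$, its fields for the old angles are

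$$
(D\Phi_\varphi)^{-1}W_j(\Phi_\varphi(x),\theta)=W_j(x,\theta)+O(\delta).
$$

By variation of constants, its field for the new angle is

$$
(D\Phi_\varphi)^{-1}\partial_\varphi\Phi_\varphi=\int_0^\delta(De^{\tau Z})^{-1}\,Z'\circ e^{\tau Z}\,d\tau=\delta Z'+\frac{\delta^2}{2}[X,Y]+O(\delta^3).
$$

Both estimates are uniform on the compact set $K\times\mathbb T^{l+1}$.

The fields $X$ and $Y$ remain in the shortened list. We may therefore subtract $\delta Z'$ and divide by $\delta^2/2$, obtaining $[X,Y]+O(\delta)$. Spanning is preserved under uniformly small perturbations on a compact set. Thus, for $\delta_K$ small, the new dither completes the shortened list on $K$. Outside these shells, $[X,Y]=0$ and the $W_j$ are unchanged, so it completes the shortened list everywhere.

*Step 3: Iteration.* Repeat Step 2 until only the fields $\chi_cN_i$ remain. At each step, take every $\delta_K$ so small that $\Phi$ moves points by at most $\epsilon$ divided by the length of the original list. The final dither is within $\epsilon$ of the identity and completes $N_1,\dots,N_p$. ∎

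### B. Proof of Theorem 4

Work in the coordinates (6). The evolution of $\xi$ is that of Lemma 2 and does not depend on $\zeta$, $\theta$ or the switches. In particular, $\xi$ stays in a compact set $K$, and $v$ and $\dot\xi$ are bounded.

Suppose that a transfer begins with $\zeta=\gamma(0)$ and $\xi\in\mathcal B(\bar\xi,\delta)$, as the first one does. By (8), $\zeta=\gamma(\lambda)$ until the next switch. While $\lambda$ increases from $0$ to $1$, the path of $\xi$ has length less than $\delta$. By (7), during this time $(\xi,\zeta)$ stays in a compact subset of $\Omega$ and $\xi$ stays in $O_j$.

Afterwards, $\zeta=c_j$, and $(\xi,\zeta)$ stays in the compact set $(K\cap\overline{O_j})\times\{c_j\}\subset\Omega$ until the next switch. The next transfer therefore begins under the same conditions.

By local finiteness, only finitely many different transfers can be used while $\xi\in K$. Hence $\dot\lambda$ and $w$ are bounded. Since $\lambda$ passes from $0$ to $1$ between switches, the times between switches are bounded away from zero. Moreover, $(\xi,\zeta,\theta)$ stays in one compact subset of $\Omega\times\mathbb T^l$. The solution thus exists for all time, $x$ stays in a compact subset of $\Omega$, and the input (5) is bounded.

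Finally, if $D_c=\mathbb R^r$, use the single set $O_1=\mathbb R^r$. Its boundary is empty, so no switch occurs. For a smooth family of objectives, the closed loop is a smooth differential equation with parameter $\mu$ and a fixed initial condition. Its solutions are continuous in $\mu$. ∎

### C. Proofs of Theorem 5 and Corollary 6

Write $S=S_0+\varrho P$ and $\Sigma=\mathbb R^n\setminus\Omega$. Then $\Sigma=G^{-1}(\mathcal Z)$, where $\mathcal Z$ is the set of matrices with $\operatorname{rank}R<m$ or $\operatorname{rank}G\le m$. The strata of the first kind have codimension at least $s+1$. Those of the second kind have codimension at least $ds\ge s+1$. Thus $\mathcal Z$ is a finite union of submanifolds of codimension at least $s+1\ge3$.

We apply Lemma 1 finitely many times, discarding a null set of $P$ each time. Assumption 2(a) holds by (9).

*Step 1: Every slice is connected.* Choose two $\eta$-axes. Let $M$ be the manifold of $n$-tuples of distinct points of $\mathbb R^n$ that lie in a common plane parallel to these axes. Its dimension is $(n-2)+2n<3n$.

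Apply Lemma 1 to the values of $G$ at the $n$ points and to the set $\mathcal Z^n$. Doing so for each pair of axes shows that, for almost every $P$, every such plane meets $\Sigma$ in fewer than $n$ points.

In particular, every slice $\Omega_\xi$ is open and dense. For $\eta,\eta'\in\Omega_\xi$, consider the corners

$$
(\eta'_1,\dots,\eta'_j,\eta_{j+1},\dots,\eta_d),\qquad 0\le j\le d.
$$

Each corner is a surjective linear function of $(\eta,\eta')$. We can therefore move $\eta$ and $\eta'$ within small balls in $\Omega_\xi$ so that all corners lie in $\Omega_\xi$. Consecutive corners lie in one of the above planes, and a plane minus a finite set is connected. This proves Assumption 2(c).

*Step 2: The brackets span.* Let $\mathcal I$ be a set of $m$ column indices. Where the submatrix $R_{\mathcal I}$ is invertible, define the vertical fields

$$
X_i=B_i-B_{\mathcal I}R_{\mathcal I}^{-1}R_i,\qquad i\notin\mathcal I,
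$$

where subscripts select columns. These are the images under $B$ of a smooth basis of $\ker R$. They are thus combinations of $N_1,\dots,N_p$ with smooth coefficients.

Fix distinct $i,j\notin\mathcal I$, which is possible because $s\ge2$. On the open set of $(x,P)$ where $R_{\mathcal I}(x)$ is invertible and $X_i(x)\ne0$, put

$$
F(x,P)=\big[X_j,\ \mathrm{ad}_{X_i}X_j,\ \dots,\ \mathrm{ad}_{X_i}^{2n}X_j\big](x).
$$

Varying the coefficients of the column $B_j$ leaves $X_i$ unchanged and changes the $2n$-jet of $X_j$ at $x$ arbitrarily. In local coordinates on the slice in which $X_i=\partial_1$, the columns of $F$ are $\partial_1^hX_j$, $0\le h\le2n$. Hence $\partial F/\partial P$ is onto.

The $d\times(2n+1)$ matrices of rank less than $d$ have codimension $2n+2-d>n$. By Lemma 1, for almost every $P$ the matrix $F$ has rank $d$ wherever it is defined, for all choices of $\mathcal I,i,j$.

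At each point of $\Omega$, some $R_{\mathcal I}$ is invertible, and some $X_i$ is nonzero because $\operatorname{rank}G>m$. By the Leibniz rule, the columns of $F$ are combinations of brackets of $N_1,\dots,N_p$ of length at most $2n+1$. This proves Assumption 2(b).

*Step 3: The postures cover.* Apply Lemma 1 to

$$
\xi\mapsto\big(G(\xi,c_1),\dots,G(\xi,c_q)\big)
$$

and to $\mathcal Z^q$. Interpolation is possible because $q\le n$, and the codimension is at least $q(s+1)>r$. Hence, for almost every $P$, each $\xi$ belongs to some $D_{c_i}$.

*Step 4: The drift leaves $\Sigma$.* The drift vanishes exactly when $A\xi=0$, $a=0$ and $b=0$. The space $\{x:A\xi=0\}$ has dimension $m+d$. The conditions $a=0$, $b=0$, $G\in\mathcal Z$ have codimension at least $m+d+3$. By Lemma 1, for almost every $P$ the drift has no zero on $\Sigma$.

Next, consider the open set of $(x,t_1,\dots,t_n,P)$ for which the drift trajectory from $x$ is defined at the times $t_i$ and takes distinct values there. Let $F$ list the values of $G$ at these $n$ points. The coefficients of $G$ do not affect the drift, so $\partial F/\partial P$ is onto. Since $3n>2n$, for almost every $P$ no drift trajectory contains $n$ distinct points of $\Sigma$.

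A drift trajectory that starts in $\Sigma$ is injective for small times. It therefore lies in $\Omega$ for all small $t>0$. For initial states in $\Omega$, this follows from openness.

The remaining claims follow from Theorem 4, started after a waiting time that does not depend on the objective. ∎

*Proof of Corollary 6:* Let $\mathcal I$ index the original inputs. The fields $X_{m+1},X_{m+2}$ are defined everywhere, and $\Sigma$ is their common zero set. Steps 1 and 2 apply by varying only the appended columns of $B$. In Step 1, replace $G$ by $(X_{m+1},X_{m+2})$ and $\mathcal Z$ by $\{0\}$, which has codimension $2d\ge3$.

To leave $\Sigma$, use the original inputs to impose $v=e_1$, with the new inputs zero. The resulting vector field vanishes nowhere and does not depend on $P$. The trajectory argument of Step 4 applies to it in place of the drift. Theorem 4 completes the proof. ∎

### D. Proof of Theorem 7

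Here and in Appendix E, we use objectives $f_0=\frac12|y-y_d(t)|^2$, where $y_d$ is smooth and bounded together with each of its derivatives. These are admissible. Let $\xi_d,\omega_d,v_d$ be the corresponding values of $\xi,\omega,v$.

If $x$ and $u$ are bounded, so is $v-v_d$. The Landau–Kolmogorov interpolation inequality on $[T,\infty)$, with $T\to\infty$, then gives

$$
y-y_d\to0\quad\Longrightarrow\quad \xi-\xi_d\to0. \tag{10}
$$

First let $s=1$. The center $S_0$ is

$$
v=(u_1,\dots,u_m),\quad \dot\eta_1=u_p,\quad \dot\eta_2=\phi(x),\quad \dot\eta_i=-\eta_i\ \ (i\ge3).
$$

We take $\phi=\eta_2+y_1+\tanh\eta_1$ for part 1 and $\phi=1$ for part 2. Let $b_0$ be the internal drift of $S_0$, and let $\|S-S_0\|_*<\epsilon$ with $\epsilon$ small.

*Step 1: A function that the spare input cannot change directly.* Solving $v=a+Ru$ for the first $m$ inputs gives

$$
\dot\eta=\hat b(x)+\hat B(x)v+N(x)u_p,
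$$

where

$$
|\hat b-b_0|+|\hat B|+|N-e_1|+|DN|\le C\epsilon(1+|x|)^{-2}.
$$

Divide $N$ by its first component. The resulting vertical field $\tilde N$ satisfies the same bounds. Its flow $\Phi_\tau$ is complete and increases $\eta_1$ at unit rate.

Let $\hat x$ denote all coordinates other than $\eta_1$. Along a whole orbit, $\hat x$ varies by at most $C\epsilon\int_{\mathbb R}(1+|\tau|)^{-2}d\tau\le C\epsilon$. The integral of $|D\tilde N|$ along the orbit through $x$ is therefore at most

$$
C\epsilon\int_{\mathbb R}(1+|\hat x|+|\tau|)^{-2}d\tau\le \frac{C\epsilon}{1+|\hat x|}.
$$

By Gronwall's inequality, $|D\Phi_\tau(x)-I|\le C\epsilon/(1+|\hat x|)$ for all $\tau$.

Let $V(x)$ be the $\eta_2$-coordinate of $\Phi_{-\eta_1}(x)$. This smooth function is constant along orbits, so $\partial_\eta V\,N=0$. The preceding estimates and the chain rule give

$$
|V-\eta_2|\le C\epsilon,\qquad |\nabla V-\nabla\eta_2|\le\frac{C\epsilon}{1+|\hat x|}.
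$$

Since $|A\xi|+|\hat b|\le C(1+|\hat x|)$, every trajectory satisfies

$$
\dot V=\phi(x)+\Delta(x)+H(x)v,\qquad |\Delta|+|H|\le C\epsilon,
$$

with $\Delta$ and $H$ smooth. The constant $C$ does not depend on the trajectory.

Suppose now that $x,u$ are bounded and $y-y_d\to0$. Put $U=V(x)-H(x)(\omega-\omega_d)$. The derivative of $H(x(t))$ is bounded, so (10) shows that $U$ is bounded, $U-V\to0$, and

$$
\dot U=\phi(x)+\Delta(x)+H(x)v_d+o(1). \tag{11}
$$

*Step 2: Proof of part 2.* For $\phi=1$ and $y_d=0$, equation (11) gives $\dot U\ge1/2$ for large $t$ when $\epsilon$ is small. This contradicts boundedness.

*Step 3: Proof of part 1.* Fix a smooth $\beta\ge0$, supported in $(0,1)$, with $\int_0^1e^{-\tau}\beta(\tau)\,d\tau=4$. Given a controller that solves Problem 1, define

$$
y_d(t)=e_1\sum_{j\ge1}\kappa_j\,\beta(t-3j),
$$

choosing $\kappa_j\in\{-1,1\}$ so that $\kappa_jV(x(3j))\ge0$. This recursion is well defined: by causality, $x(3j)$ depends only on $\kappa_1,\dots,\kappa_{j-1}$.

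The bound on $v_d$ depends only on $\beta$. Hence, for $\epsilon$ small independently of the controller, (11) becomes

$$
\dot U=U+y_{d,1}+\rho(t),\qquad |\rho(t)|\le2\ \text{ for large }t.
$$

Since $U$ is bounded, $U(t)=-\int_0^\infty e^{-\tau}(y_{d,1}+\rho)(t+\tau)\,d\tau$. For large $j$, it follows that

$$
\kappa_jU(3j)\le-4+4\sum_{i\ge1}e^{-3i}+2<-1 .
$$

This contradicts $\kappa_jV(x(3j))\ge0$ and $U-V\to0$.

*Step 4: Fewer inputs.* For $s<1$, delete the last $1-s$ input columns of $S_0$. A system near this center, completed by the deleted columns, lies in the ball just treated. Its trajectories are trajectories of the completed system with the added inputs set to zero. Both conclusions follow. ∎

### E. Proof of Theorem 8

Partition $R$ into blocks $R_{ij}$ in the same way as $R_0$. The block $R_{11}$ is invertible, and $|R_{21}R_{11}^{-1}|\le1/9$. Define the row vector $\ell(x)=(-R_{21}R_{11}^{-1},\,1)$, with $\ell=1$ if $m=1$. Then

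$$
\ell R=(0,\ \sigma^T),\qquad |\sigma(x)-\xi'|\le\tfrac1{10}+\tfrac1{90}<\tfrac12,\qquad |\ell|\le2, \tag{12}
$$

where $\sigma:\mathbb R^n\to\mathbb R^{s+1}$ is smooth.

Suppose that a continuous controller solves Problem 1. We construct one objective that repeatedly forces the state onto $\{\sigma=0\}$ and demands motion in the direction that is lost there.

*Step 1: The objective.* For $\mu\in\mathbb R^{s+1}$, let $Y_\mu(\tau)$ be the polynomial output of $\dot\xi=A\xi+Ee_m$ with $\xi(0)=(\mu,0)$. Let $\chi$ be smooth, supported in $(-2,2)$ and equal to one on $[-1,1]$. With $t_j=5j$, put

$$
y_d(t)=\sum_{j\ge1}\chi(t-t_j)\,Y_{\mu_j}(t-t_j),\qquad|\mu_j|\le1. \tag{13}
$$

Every such choice gives an admissible objective.

Assume that $\mu_1,\dots,\mu_{j-1}$ have been chosen. Truncate (13) after $j$ terms, set $\mu_j=\mu$, and let $x^\mu$ be the resulting state at time $t_j$. By hypothesis, $x^\mu$ is continuous in $\mu$.

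Let $\operatorname{proj}$ be the projection onto the closed unit ball of $\mathbb R^{s+1}$. By Brouwer's theorem, the map

$$
\mu\mapsto\operatorname{proj}\big(\mu-\sigma(x^\mu)\big)
$$

has a fixed point in that ball. Take it as $\mu_j$. By causality, the later terms of (13) do not change $x(t_j)$.

*Step 2: The state is eventually singular at each $t_j$.* If $|\mu_j-\sigma(x(t_j))|\le1$, the fixed point equation gives $\sigma(x(t_j))=0$. Otherwise, (12) gives $|\mu_j-\xi'(t_j)|>1/2$. Since $\xi_d'(t_j)=\mu_j$, (10) excludes this second case for large $j$. Thus $\ell_j=\ell(x(t_j))$ satisfies $\ell_jR(x(t_j))=0$ for all large $j$.

*Step 3: Tracking fails.* Because $x$ and $u$ are bounded, $R(x(t))$ is Lipschitz in $t$. For large $j$ and almost every $t\in[t_j,t_j+1]$,

$$
\ell_jv(t)=\ell_ja+\ell_j\big(R(x(t))-R(x(t_j))\big)u\le\tfrac15+C(t-t_j),
$$

with $C$ independent of $j$. On the same interval, $\ell_jv_d=\ell_je_m=1$.

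Fix $\tau\in(0,1]$ with $C\tau\le3/10$. Then $\ell_j(\omega_d-\omega)$ increases by at least $\tau/2$ on $[t_j,t_j+\tau]$ for every large $j$. Since $|\ell_j|\le2$, this contradicts (10). ∎

## References

[1] T. Zheng, J. Simpson-Porco, and E. Mallada, "Implicit trajectory planning for feedback linearizable systems: A time-varying optimization approach," arXiv:1910.00678, 2019.

[2] T. Zheng, J. W. Simpson-Porco, and E. Mallada, "Closed-loop motion planning for differentially flat systems: A time-varying optimization framework," arXiv:2310.13090.

[3] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, 2018.

[4] J. W. Grizzle, M. D. Di Benedetto, and F. Lamnabhi-Lagarrigue, "Necessary conditions for asymptotic tracking in nonlinear systems," *IEEE Trans. Autom. Control*, 1994.

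[5] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, 1996.

[6] G. Bianchin and B. Van Scoy, "Feedback optimization of dynamical systems in time-varying environments: An internal model principle approach," arXiv:2508.03503, 2025.

[7] R. Hirschorn and J. Davis, "Output tracking for nonlinear systems with singular points," *SIAM J. Control Optim.*, 1987.

[8] C. J. Tomlin and S. S. Sastry, "Switching through singularities," Memo. UCB/ERL M96/54, Univ. of California, Berkeley, 1996.

[9] A. Borisevich, "Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization," arXiv:2607.10436, 2026.

[10] E. J. Davison and S. H. Wang, "Properties and calculation of transmission zeros of linear multivariable systems," *Automatica*, 1974.

[11] Y. Nakamura and R. Mukherjee, "Exploiting nonholonomic redundancy of free-flying space robots," *IEEE Trans. Robot. Autom.*, 1993.

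[12] M. Fruchard, P. Morin, and C. Samson, "A framework for the control of nonholonomic mobile manipulators," *Int. J. Robot. Res.*, 2006.

[13] P. Morin and C. Samson, "A characterization of the Lie algebra rank condition by transverse periodic functions," *SIAM J. Control Optim.*, 2001.

[14] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Autom. Control*, 2003.

[15] C. Lobry, "Une propriété générique des couples de champs de vecteurs," *Czechoslovak Math. J.*, 1972.

[16] D. R. Baker and C. W. Wampler, "On the inverse kinematics of redundant manipulators," *Int. J. Robot. Res.*, 1988.

[17] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, 2003.

[18] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, 1992.
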